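# Quantifying barren plateaus to relative error with even subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean squared norm of the gradient measures how flat a variational quantum landscape is. On a barren plateau it is exponentially small, so estimates with additive error say almost nothing about it. We give a classical randomized algorithm that computes it to any relative error in polynomial time. The algorithm applies to the global cost function on every circuit of local 2-designs, with no restriction on geometry, depth or block size. It also yields the collision probability, the frame potential and the decay exponent in any fixed lattice dimension. For the local cost function on $n$ qubits, we prove that even an approximation within a factor $2^{n^{1-\delta}}$ is #BIS-hard. For product observables the two results form a complete dichotomy, decided by the signs of the determinants of the single-qubit factors.

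## I. Introduction

Barren plateaus (BP) are one of the main obstacles to training variational quantum algorithms [1]. For circuits of local 2-designs, Cerezo et al. [2] showed that their onset depends on the cost function. Global costs are flat even at constant depth, while local costs keep polynomially large gradients up to logarithmic depth. Results of this kind are bounds for particular layouts. To compare two ansatzes, or to budget measurements, one needs the actual size of the gradient.

Pérez-Salinas, Wang and Bonet-Monroig [3] proposed to extract this size, including its scaling pre-factors, from the information content of a sampled landscape. They note that resolving an exponentially small gradient takes exponentially many shots, and they fit their pre-factors on at most 14 qubits. Their work raises a basic question. Can the average gradient of a given ansatz be computed efficiently to *relative* error?

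Earlier methods do not settle this. Napp's classical Monte Carlo algorithm [4] handles every architecture, but its error is additive, as is that of recent tests run on the device [5]. Tensor networks give exact second moments [6, 7], but have no polynomial guarantee for general layouts. We know of no earlier polynomial-time algorithm with relative error for general architectures, either for the gradient or for the closely related collision probability.

Here we give such an algorithm for the global cost function, and we determine which product observables admit one. The outcome reverses the picture for trainability: the gradient of the global cost is always easy to quantify, while that of the local cost is hard in the worst case. The key step is to write each gradient variance as a sum over even subgraphs in which every term is positive, including those that come from negative Weingarten weights.

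We build on several known ideas. The spin model for second moments comes from Refs. [8–10], and the Markov chain on subgraphs from Jerrum and Sinclair [11]. Backens et al. [12] obtained counting algorithms by combining non-negativity of a function with non-negativity of its Fourier transform. Heinrich et al. [13] used the same pair of properties to bound entries of moment operators. Our hardness proof adapts the Ising description of random tensor networks [14] and the hardness of Ising models with opposing fields [15].

Section II fixes the model. Section III develops the algorithm, and Section IV gives the hardness results and the dichotomy. Section V treats scaling pre-factors, and Section VI discusses limitations. All proofs are in Appendix A.

## II. Background

### A. Parameterized quantum circuits

An *architecture* on $n$ qubits is an ordered list of blocks. Block $b$ acts on an arbitrary set of $n_b\geq1$ qubits, and every qubit belongs to some block. The blocks are drawn independently from unitary 2-designs on their supports.

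The blocks cut the qubit lines into *wires*, which are input, output or internal wires. We place $m\geq1$ single-qubit Pauli rotations $e^{-i\theta_kP_k/2}$ anywhere on the internal wires. For the resulting circuit $U(\vec\theta)$, define

$$
C(\vec\theta)=\langle0^n|U^\dagger(\vec\theta)\,\hat O\,U(\vec\theta)|0^n\rangle,\qquad
\mathcal M=\mathbb E\,C^2,\qquad
\mathcal G=\mathbb E\,\|\nabla C\|^2 .
$$

The averages run over the blocks and over uniform $\vec\theta\in[0,2\pi)^m$. Periodicity gives $\mathcal G=\sum_k\mathrm{Var}(\partial_kC)$.

This model includes the setting of Ref. [2], where a Pauli rotation sits between two independent 2-designs on the same qubits. Indeed, a Clifford conjugation turns it into a single-qubit rotation.

We study product observables $\hat O=\bigotimes_jo_j$, where each $o_j$ is a nonzero Hermitian $2\times2$ matrix with rational real and imaginary parts. We also study the two costs used in Ref. [3],

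$$
\hat O_{\rm Global}=|0\rangle\langle0|^{\otimes n},\qquad
\hat O_{\rm Local}=\frac1n\sum_{j=1}^n(Z_j-1).
$$

### B. Approximate counting

A *fully polynomial randomized approximation scheme* (FPRAS) returns its target within a factor $e^{\pm\epsilon}$ with probability at least $3/4$. Its running time is polynomial in $1/\epsilon$ and the input length. Taking a median of repeated runs makes the failure probability exponentially small.

The problem #BIS asks for the number of independent sets in a bipartite graph. It is a standard benchmark of hardness in approximate counting [16]. No FPRAS for it is known, and a recent algorithm takes time $\exp(\tilde O(\nu^{1/3}))$ on $\nu$ vertices [17]. We call a task *#BIS-hard* if a randomized polynomial-time algorithm for it would give an FPRAS for #BIS.

### C. The spin model

Let $F_+$ be the swap and $F_-$ the identity on two copies of one qubit. The Weingarten formula [9, 10, 13] states that a block $W$ on $n_b$ qubits acts as

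$$
\mathbb E\,W^{\otimes2}\Big(\bigotimes_iF_{s_i}\Big)W^{\dagger\otimes2}
=\sum_{t=\pm}a(s,t)\,F_t^{\otimes n_b},\qquad
a(s,t)=\frac{2^{j}-2^{-j}}{2^{n_b}-2^{-n_b}},
\tag{1}
$$

where $j$ is the number of indices with $s_i=t$.

Rotations fix $F_\pm$. By unitary invariance of the blocks, each input $|0\rangle\langle0|^{\otimes2}$ can be replaced by its average $(F_++F_-)/6$. Assign one spin $\pm1$ to each input and one spin $t_b$ to each block. Let every wire carry the spin of its *origin*, the input or block from which it leaves. Then

$$
\mathcal M=6^{-n}\sum_{\rm spins}\ \prod_ba(s_{{\rm in}(b)},t_b)\prod_ju_j\,\big(1+h_js_{{\rm out}(j)}\big).
\tag{2}
$$

Here we wrote $\mathrm{Tr}(F_s\,o_j^{\otimes2})=u_j(1+h_js)$, with

$$
u_j=\tfrac12\big[\mathrm{Tr}\,o_j^2+(\mathrm{Tr}\,o_j)^2\big],\qquad
h_j=-\frac{\det o_j}{u_j}\in[-1,1].
$$

All terms of Eq. (2) are non-negative, but the model is not ferromagnetic. For a two-qubit block, $a(++,+)\,a(--,+)=0$, whereas $a(+-,+)\,a(-+,+)=4/25$. The two incoming spins therefore repel each other.

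## III. Connection between even subgraphs and the average gradient

Throughout this section, $\hat O=\bigotimes_jo_j$ with $\det o_j\leq0$ for all $j$, so that $h_j\geq0$. Examples are $\hat O_{\rm Global}$ and all Pauli strings of full weight.

### A. A positive expansion of the gradient

Consider a multigraph $G=(V,E)$ with edge weights $y_e>0$. For $X\subseteq E$, let $\partial X$ be its set of odd-degree vertices and let $y^X=\prod_{e\in X}y_e$. For $T\subseteq V$, set

$$
\mathcal Z_T(G)=\sum_{X:\ \partial X=T}y^X .
$$

Thus $\mathcal Z_\emptyset$ is the total weight of the even subgraphs.

**Definition 1 (Circuit graphs).** The graph $G_0$ has a vertex for each input, two vertices $r_b,t_b$ for each block, and one further vertex $g$. A wire leaving block $b$ has origin $t_b$. The edges are as follows.

1. Each wire entering block $b$ gives an edge of weight $1/3$ from its origin to $r_b$.
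2. Each block gives an edge $r_bt_b$ of weight $y_b=(2^{n_b}+1)/(2^{n_b}-1)$.
3. Each output wire with $h_j>0$ gives an edge of weight $h_j$ from its origin to $g$.

For $1\leq k\leq m$, let $v$ be the origin of the wire that carries rotation $k$. To obtain $G_k$ from $G_0$, detach this wire's edge from $v$ and attach it to a new vertex $v'$. Then add edges $vg$ and $v'g$, of weights $1$ and $3$.

**Lemma 1.** *Let*

$$
c=3^{-n}\prod_ju_j\prod_b\frac{2\,(3/2)^{n_b}}{2^{n_b}+1}.
$$

*Then*

$$
\mathcal M=c\,\mathcal Z_\emptyset(G_0),\qquad
\mathrm{Var}(\partial_kC)=\frac c6\,\mathcal Z_\emptyset(G_k).
$$

*Moreover, $\mathcal M/6\leq\mathrm{Var}(\partial_kC)\leq2\mathcal M/3$ for every $k$.*

Appendix A.1 contains the proof. In particular, all partial derivatives have the same variance up to a factor of four, wherever their rotations sit.

### B. Subgraphs with odd vertices

A ferromagnetic Ising model has edge weights at most $1$, while every $y_b$ exceeds $1$. For general weights, subgraphs with a few odd vertices can exponentially outweigh the even ones. The next lemma rules this out for circuit graphs.

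**Lemma 2.** *For $0\leq k\leq m$ and every vertex set $T$,*

$$
\mathcal Z_T(G_k)\leq3^{|T|+1}\,\mathcal Z_\emptyset(G_k).
$$

The proof, in Appendix A.2, uses the non-negativity of Eq. (2). We can therefore replace the parity constraint by a penalty of inverse-polynomial size,

$$
\mathcal Z(\lambda)=\sum_{X\subseteq E}y^X\lambda^{|\partial X|},\qquad
\pi_\lambda(X)=\frac{y^X\lambda^{|\partial X|}}{\mathcal Z(\lambda)} .
$$

**Lemma 3.** *For any loopless multigraph with weights in $(0,3]$ and any $0<\lambda\leq1$, a Markov chain samples $\pi_\lambda$ within total variation distance $\eta$ in $\mathcal O\big(|E|^2\lambda^{-4}(|E|+\log\eta^{-1})\big)$ steps.*

This is the argument of Ref. [11]. We give it in Appendix A.3 because our weights lie outside the range considered there.

### C. Even subgraphs to estimate the norm of the gradient

Together, the three lemmas give our first main result.

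**Theorem 1 (Relative error in polynomial time).** *Given any architecture, any placement of rotations, and a product observable with $\det o_j\leq0$ for all $j$, there is a classical FPRAS for each of $\mathcal G$, $\mathrm{Var}(\partial_kC)$ and $\mathcal M$.*

Appendix A.4 contains the proof. The algorithm never simulates the circuit and needs no quantum data. It also computes the two standard second-moment measures of randomness.

**Corollary 1.** *There is an FPRAS, valid for all architectures, for the collision probability $\mathbb E\sum_x|\langle x|U|0^n\rangle|^4$. The same holds for the frame potential $\mathbb E|\mathrm{Tr}\,U^\dagger U'|^4$, where $U,U'$ are independent copies of the circuit.*

This is proved in Appendix A.5. For circuits of two-qubit Haar gates, Ref. [13, Theorem 1] shows that a collision probability at most $1+\epsilon$ times the Haar value implies a state 2-design with relative error $4\epsilon(2^n+1)/(2^n-2)$. Corollary 1 tests this condition, to inverse-polynomial precision in $\epsilon$, on any given layout.

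## IV. Hardness of quantifying local barren plateaus

A factor with positive determinant, such as the identity, produces a field $h_j<0$. We now show that the resulting obstruction is not specific to our method. The first step encodes a counting problem in an average purity.

**Lemma 4.** *Let $\Gamma$ be a bipartite graph with $I(\Gamma)$ independent sets, and let $0<\epsilon\leq1$. In polynomial time one can construct a rational $\Lambda>0$ and an architecture whose qubits are split into two equal halves, such that the average purity $p_0$ of either half satisfies*

$$
|p_0/\Lambda-I(\Gamma)|\leq\epsilon/8 .
$$

Appendix A.6 contains the proof. Scrambling each half separately converts this purity into a gradient.

**Theorem 2 (Hardness).** *Fix $\delta>0$. Let $\hat O$ be $\hat O_{\rm Local}$, or let $\hat O=o\otimes o'^{\otimes(n-1)}$ for fixed $o,o'$, where $\det o'>0$ and $o$ is not a multiple of the identity. Then approximating $\mathcal G$ within a factor $2^{n^{1-\delta}}$ is #BIS-hard. For $\hat O_{\rm Global}$, computing $\mathcal G$ exactly is #P-hard. Both statements hold for architectures of two-qubit blocks.*

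We prove this in Appendix A.7. Theorems 1 and 2 cover all product observables built from a fixed set of factors.

**Corollary 2 (Dichotomy).** *Let $\mathcal S$ be a finite set of nonzero single-qubit observables, not all multiples of the identity. Consider approximating $\mathcal G$ for a given architecture and a given product of elements of $\mathcal S$. If every element of $\mathcal S$ has non-positive determinant, there is an FPRAS. Otherwise the problem is #BIS-hard, even within a factor $2^{n^{1-\delta}}$.*

In the second case, choose $o,o'\in\mathcal S$ as in Theorem 2, allowing $o=o'$. The projector $|0\rangle\langle0|$ has determinant zero, so the global cost lies exactly on the boundary of the tractable region.

The hard two-qubit instances have polynomial depth and exponentially small gradients. Theorem 2 is therefore consistent with additive tests [4, 5]. Those tests can establish that such a landscape is flat, and the hard task is to say how flat it is.

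## V. Computation of scaling pre-factors

Ref. [3] fits the gradient norm of the global cost to $2^{\alpha n+\beta}$. For circuits of local 2-designs, Theorem 1 gives $\log_2\sqrt{\mathcal G}$ to any inverse-polynomial additive error at the system size of interest, so no extrapolation is needed. The limiting exponent can also be computed.

Consider $n=\ell^D$ qubits on the box $\{1,\dots,\ell\}^D$, with $\ell$ even. Apply a single-qubit block to each qubit, followed by $L$ brickwork layers. A layer is specified by a direction $i$ and a parity. It places a block on each pair $\{x,x+e_i\}$ in the box for which $x_i$ has that parity. The sequence of layers does not depend on $\ell$, and $1\leq m\leq\mathrm{poly}(n)$.

**Corollary 3.** *For the global cost, the limit*

$$
\alpha=\lim_{\ell\to\infty}\frac1n\log_2\sqrt{\mathcal G}
$$

*exists. For fixed $D$, a randomized algorithm computes it to additive error $\epsilon$ in time polynomial in $L$ and $1/\epsilon$.*

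Appendix A.8 contains the proof.

## VI. Conclusions

For circuits of local 2-designs, the exponentially small average gradient of a global cost can be computed classically, to relative error, in polynomial time. For local costs on general architectures this is impossible unless #BIS has an FPRAS. Among product observables, the sign of a determinant separates the two cases.

These results have three limitations. First, they concern the mean squared gradient, which may exceed its typical value. Second, the proved running time is a polynomial of high degree, which we have not optimized. Third, the blocks must be 2-designs. Ansatzes with a fixed entangler, such as CZ between random single-qubit gates, are not covered, and we leave their complexity open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

*Blocks.* If $j$ of the spins $s_i$ equal $t$, then

$$
\sum_{r=\pm1}(1+y_brt)\prod_i\Big(1+\frac{rs_i}3\Big)
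=\Big(\frac23\Big)^{n_b}\big[(1+y_b)2^j+(1-y_b)2^{n_b-j}\big]
=\Big(\frac23\Big)^{n_b}\frac{2^{n_b+1}}{2^{n_b}-1}\,(2^j-2^{-j}).
$$

Comparison with Eq. (1) gives

$$
a(s,t)=\frac{(3/2)^{n_b}}{2(2^{n_b}+1)}\sum_{r=\pm1}(1+y_brt)\prod_i\Big(1+\frac{rs_i}3\Big).
\tag{A1}
$$

For any weighted graph, expanding the product over edges shows that

$$
\sum_{s\in\{\pm1\}^V}\ \prod_{w\in T}s_w\prod_{e=ww'}(1+y_es_ws_{w'})=2^{|V|}\mathcal Z_T .
\tag{A2}
$$

When $|T|$ is even, the summand is invariant under flipping all spins, so fixing $s_g=+1$ halves the sum. Substituting Eq. (A1) into Eq. (2) and applying Eq. (A2) with $T=\emptyset$ produces a factor $2$ per input and a factor $4$ per block. This gives $\mathcal M=c\,\mathcal Z_\emptyset(G_0)$.

*Derivatives.* Differentiation inserts the map $Q\mapsto-\frac i2[P_k,Q]$ on both copies of one wire. This annihilates $F_-$. It sends $F_+=\frac12\sum_{Q\in\{I,X,Y,Z\}}Q\otimes Q$ to $\frac12\sum Q\otimes Q$, where the sum now runs over the two Paulis that anticommute with $P_k$.

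Unitary invariance of the next block lets us average this qubit over $U(2)$. That replaces each $Q\otimes Q$ by $(2F_+-F_-)/3$. The net action is

$$
F_-\mapsto0,\qquad F_+\mapsto\tfrac13(2F_+-F_-).
\tag{A3}
$$

For an incoming spin $\sigma$ and an outgoing spin $\sigma'$, the coefficient in Eq. (A3) is $(1+\sigma)(1+3\sigma')/12$. The two factors are the new edges of $G_k$, and the new vertex contributes a factor $2$. Hence $\mathrm{Var}(\partial_kC)=c\,\mathcal Z_\emptyset(G_k)/6$.

*Bounds.* Let $\mathcal M_\pm\geq0$ be the sum in Eq. (2) with the origin of this wire fixed to $\sigma=+1$, and with the next block receiving $\sigma'=\pm1$ along it. Then

$$
\mathrm{Var}(\partial_kC)=\tfrac13(2\mathcal M_+-\mathcal M_-).
\tag{A4}
$$

A polynomial with non-negative coefficients has a non-negative sum over $\{\pm1\}$-valued variables, as in Griffiths' first inequality. By Eq. (A1) and $h_j\geq0$, all factors of Eq. (2) are such polynomials.

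Cutting the wire and inserting $(1+\sigma)\sigma'/2$ therefore gives $\mathcal M_+-\mathcal M_-\geq0$. Inserting $\sigma$ without cutting gives $2\mathcal M_+-\mathcal M\geq0$. Finally, $\mathcal M_+$ is a partial sum of Eq. (2). Thus

$$
0\leq\mathcal M_-\leq\mathcal M_+,\qquad \mathcal M/2\leq\mathcal M_+\leq\mathcal M,
\tag{A5}
$$

and Eq. (A4) yields the stated bounds. $\square$

### A.2 Proof of Lemma 2

We may assume that $|T|$ is even, since otherwise $\mathcal Z_T=0$.

Suppose first that $T$ contains no vertex $r_b$. In Eq. (A2), fix $s_g=+1$ and sum over the spins $r_b$ using Eq. (A1). Up to a positive constant independent of $T$, we recover the original spin weights multiplied by the sign $\prod_{w\in T}s_w$.

For $G_0$ these weights are non-negative, so $\mathcal Z_T\leq\mathcal Z_\emptyset$. For $G_k$ with $k\geq1$, their absolute values sum to $(2\mathcal M_++\mathcal M_-)/3$. Equations (A4) and (A5) give

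$$
\frac{\mathcal Z_T}{\mathcal Z_\emptyset}\leq\frac{2\mathcal M_++\mathcal M_-}{2\mathcal M_+-\mathcal M_-}\leq3 .
$$

For general $T$, toggle the edge $r_bt_b$ for each $r_b\in T$. This is a bijection from subgraphs with odd set $T$ to subgraphs with a fixed odd set $T'$ that contains no $r_b$. Each toggle changes the weight by a factor of at most $3$, because $1<y_b\leq3$. Hence $\mathcal Z_T\leq3^{|T|}\mathcal Z_{T'}\leq3^{|T|+1}\mathcal Z_\emptyset$. $\square$

### A.3 Proof of Lemma 3

Write $\pi=\pi_\lambda$. With probability $1/2$ the chain stays put. Otherwise it proposes to toggle a uniformly random edge and accepts by the Metropolis rule. The stationary flow between neighboring states is

$$
Q(X,X')=\frac{\min\{\pi(X),\pi(X')\}}{2|E|}.
$$

Every $\Delta\subseteq E$ decomposes into edge-disjoint trails, each of which is closed or has both ends in $\partial\Delta$. Fix an ordered and directed decomposition for each $\Delta$. The canonical path from $X_0$ to $Y_0$ toggles the edges of $\Delta=X_0\oplus Y_0$ in this order.

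Let $X$ be a state on this path and put $Y=X\oplus\Delta$. Then $y^Xy^Y=y^{X_0}y^{Y_0}$. A vertex of $\partial\Delta$ is odd in exactly one of $X,Y$, and in exactly one of $X_0,Y_0$. Any other vertex has the same parity in all four sets, unless it is one of the two ends of the partly toggled trail. Therefore $|\partial X|+|\partial Y|\leq|\partial X_0|+|\partial Y_0|+4$, and

$$
\pi(X_0)\pi(Y_0)\leq\lambda^{-4}\pi(X)\pi(Y).
$$

Now fix a transition $X\to X'$. Among the paths that use it, $Y$ determines $(X_0,Y_0)$. Indeed, $Y$ determines $\Delta$, and the toggled edge determines how much of $\Delta$ has been processed. Summing over these paths gives $\sum\pi(X_0)\pi(Y_0)\leq\lambda^{-4}\pi(X)$. The same argument with $X'$ in place of $X$ gives the bound $\lambda^{-4}\pi(X')$. So the load on any transition is at most $2|E|\lambda^{-4}Q(X,X')$.

The canonical path theorem [18] bounds the inverse spectral gap by the largest ratio of load to flow, times the largest path length. Here this is at most $2|E|^2\lambda^{-4}$. A lazy reversible chain started at $\emptyset$ is within distance $\eta$ of $\pi$ after $\mathrm{gap}^{-1}\ln\big(1/(\eta\,\pi(\emptyset))\big)$ steps [18]. Since $\pi(\emptyset)\geq4^{-|E|}$, the lemma follows. $\square$

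### A.4 Proof of Theorem 1

Fix one of the graphs $G_k$, let $N\geq2$ be its number of vertices, and let $\epsilon\leq1$. For $\lambda\leq\epsilon/(36N)$, Lemma 2 gives

$$
1\leq\frac{\mathcal Z(\lambda)}{\mathcal Z_\emptyset}\leq1+3\big[(1+3\lambda)^N-1\big]\leq1+18N\lambda\leq e^{\epsilon/2}.
$$

Set $\lambda_i=(1-1/N)^i$, and let $R$ be the first index with $\lambda_R\leq\epsilon/(36N)$. Then $R=\mathcal O(N\log(N/\epsilon))$ and $\lambda_R\geq\epsilon/(72N)$. The initial value $\mathcal Z(1)=\prod_e(1+y_e)$ is explicit, and

$$
\frac{\mathcal Z(\lambda_{i+1})}{\mathcal Z(\lambda_i)}=\mathbb E_{X\sim\pi_{\lambda_i}}\,(1-1/N)^{|\partial X|}.
$$

The averaged variable lies in $[1/4,1]$. Draw independent samples using Lemma 3, with $\eta$ a small constant multiple of $\epsilon/R$. By Hoeffding's inequality, $\mathcal O(R^2\epsilon^{-2}\log(2Rm))$ samples estimate each ratio within $e^{\pm\epsilon/(2R)}$, with failure probability at most $1/(4Rm)$.

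The product of these estimates with $\mathcal Z(1)$ is within $e^{\pm\epsilon}$ of $\mathcal Z_\emptyset$, except with probability $1/(4m)$. All steps take polynomial time, and all numbers have polynomial bit length. Lemma 1 converts the result into $\mathcal M$ or $\mathrm{Var}(\partial_kC)$. Summing the $m$ positive variances gives $\mathcal G$ with the same relative error. $\square$

### A.5 Proof of Corollary 1

By unitary invariance of the blocks, all strings $x$ contribute equally to the collision probability. It thus equals $2^n\mathcal M$ for $\hat O_{\rm Global}$.

Let $\Phi$ be the two-copy averaging map of the circuit, which is the product of the orthogonal projectors $\Phi_b$ of its blocks. The frame potential is $\mathrm{Tr}(\Phi^\dagger\Phi)$, and $\Phi^\dagger\Phi$ is the map of the architecture followed by its reverse. Its image lies in the span of the operators $\bigotimes_jF_{s_j}$, so the trace can be taken in this basis.

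The trace is then a sum of products of the weights $a(s,t)$, with each output wire joined to its input. Build the graph of Definition 1 with these cyclic origins, omitting the input vertices and $g$. Equations (A1) and (A2) express the trace as an explicit multiple of $\mathcal Z_\emptyset$. The spin weights are non-negative, so Appendices A.2 and A.4 apply as they do to $G_0$. $\square$

### A.6 Proof of Lemma 4

Let $\Gamma$ have $\nu$ vertices, degrees $d_w$ and edge set $E_\Gamma$. Put $q=\nu+1+\lceil\log_2(1/\epsilon)\rceil$. We use one block per vertex and assign the output qubits to two halves $H_1,H_2$.

- A left vertex $w$ acts on $2q+2qd_w$ fresh qubits. It sends $q$ of them to each neighbor, $q$ to $H_1$, and $q+qd_w$ to $H_2$.
- A right vertex $v$ acts on its $qd_v$ incoming qubits and on $2q$ fresh ones. It sends $q+qd_v$ qubits to $H_1$ and $q$ to $H_2$.

Each half receives $n_0=q(\nu+|E_\Gamma|)$ qubits.

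The purity of $H_1$ is the expectation of the swap on $H_1$, so it is given by Eq. (2) with different output factors. Write $x_w=(1+t_w)/2$. A qubit leaving block $w$ contributes $2^{1+x_w}$ if it ends in $H_1$, and $2^{2-x_w}$ if it ends in $H_2$. Up to constants, a left vertex thus contributes $2^{-qd_wx_w}$ and a right vertex contributes $2^{qd_vx_v}$.

Next we sum over the input spins. For a left block the result is independent of $x_w$, by symmetry. For a right block, let $j_v=q\,\#\{w\sim v:x_w=x_v\}$. The numerator of Eq. (1) sums to

$$
\sum_i\binom{2q}i\big(2^{i+j_v}-2^{-i-j_v}\big)=3^{2q}\,2^{j_v}\big(1-4^{-q-j_v}\big).
$$

Collect all factors that do not depend on $x$ into an explicit rational $\Lambda$. This leaves

$$
\frac{p_0}\Lambda=\sum_{x\in\{0,1\}^\nu}\ \prod_{wv\in E_\Gamma}2^{-q(|x_w-x_v|+x_w-x_v)}\prod_{v\ \rm right}\big(1-4^{-q-j_v}\big),
$$

where $w$ is the left end of each edge.

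An edge factor equals $4^{-q}$ if $(x_w,x_v)=(1,0)$, and $1$ otherwise. The assignments with no such edge correspond bijectively to independent sets, formed by the left vertices with $x_w=1$ and the right vertices with $x_v=0$. Hence

$$
(1-\nu4^{-q})\,I(\Gamma)\leq p_0/\Lambda\leq I(\Gamma)+2^\nu4^{-q}.
$$

Since $I(\Gamma)\leq2^\nu$, the error is at most $\nu2^\nu4^{-q}\leq\epsilon/8$. $\square$

### A.7 Proof of Theorem 2

*Step 1: from purity to gradient.* Take $\tau$ independent copies of the circuit of Lemma 4 and merge their corresponding halves. Pad each half with fresh qubits to size $K\geq\tau n_0$. Then $n=2K$, each half has dimension $d=2^K$, and its average purity is $p=p_0^\tau\geq2^{-\tau n_0}$.

On each half append a $K$-qubit block, one rotation, and a second $K$-qubit block. Expand $\hat O=\sum_Pc_PP$ in Pauli strings. Let $\omega_1$ and $\omega_2$ be the sums of $c_P^2$ over the strings that act non-trivially on exactly one half and on both halves, respectively. We claim that

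$$
\mathcal G=\kappa\,(\omega_1g_1+2\omega_2g_2),\qquad
\kappa=\frac{d^2}{2(d^2-1)},\quad
g_1=\frac{dp-1}{d^2-1},\quad
g_2=\frac{d^2-2dp+1}{(d^2-1)^2}.
\tag{A6}
$$

Only second moments matter, so we may take the four new blocks to be uniform Clifford gates and evaluate the derivatives at $\vec\theta=0$. The last blocks are invariant under multiplication by random Paulis, so cross terms between distinct strings vanish.

Evolve one string backwards. On each half where it is non-trivial, it becomes a uniform non-identity string. It survives the derivative on that half exactly when it anticommutes with the generator, which has probability $\kappa$. The earlier block then makes it uniform again.

It remains to average $\langle P\rangle^2$ in the pure state that precedes the new blocks. The sum over all strings on one half is $d$ times the purity, and the sum over all strings is $d^2$. The two averages are therefore $g_1$ and $g_2$, which proves Eq. (A6).

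*Step 2: isolating the purity.* For $\hat O_{\rm Local}$ we have $\omega_1=1/n$ and $\omega_2=0$.

For $o\otimes o'^{\otimes(n-1)}$, place $o$ in the first half. Let $\xi>0$ be the sum of the squared non-identity Pauli coefficients of $o\otimes o'^{\otimes(K-1)}$. Then

$$
\omega_1\geq\xi\,\big(\tfrac12\mathrm{Tr}\,o'\big)^{2K},\qquad
\omega_2\leq\xi\,\big(\tfrac12\mathrm{Tr}\,o'^2\big)^K .
$$

The condition $\det o'>0$ means that $\mathrm{Tr}\,o'^2<(\mathrm{Tr}\,o')^2$. So in both cases $\omega_2\leq d^{1-\gamma}\omega_1$ for a fixed rational $\gamma\in(0,1]$. In both cases $\omega_1$ is efficiently computable, $\omega_1\geq2^{-\mathcal O(n)}$, and $\|\hat O\|\leq2^{\mathcal O(n)}$.

Choose $K=\lceil(\tau n_0+2)/\gamma\rceil$, so that $d^\gamma p\geq4$. Then $p/(2d)\leq g_1\leq p/d$ and $g_2\leq2/d^2$, whence $2\omega_2g_2\leq\omega_1p/d$. Since $1/2\leq\kappa\leq1$,

$$
\frac{\omega_1p}{4d}\leq\mathcal G\leq\frac{2\omega_1p}{d}.
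\tag{A7}
$$

*Step 3: two-qubit blocks.* Replace each block by $S$ sweeps of two-qubit blocks along a path through its qubits. We bound the error by an absorption argument, as in Ref. [10]. Measure operators by the $\ell_1$ norm of their coefficients in the basis $\bigotimes_jF_{s_j}$. The maps (1) and (A3) have norm at most $1$.

A sweep fixes the two constant spin configurations. On any other configuration it reaches a first unequal pair, where Eq. (1) multiplies the total weight by $4/5$. So the map $\Psi$ of $S$ sweeps sends a basis element to $A+A'$, where $A$ is a combination of the constant configurations and $\|A'\|_1\leq(4/5)^S$. The map $\Phi_b$ of the original block satisfies $\Phi_b\Psi=\Phi_b$ and $\Phi_bA=A$. Therefore

$$
\|\Phi_b-\Psi\|_{1\to1}\leq2(4/5)^S .
$$

The input has norm at most $1$, and each basis element contributes at most $4^n\|\hat O\|^2$ in absolute value at the output. Replacing all $B$ blocks thus changes $\mathcal G$ by at most

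$$
4B\,(4/5)^S\,4^n\|\hat O\|^2 .
\tag{A8}
$$

By Eq. (A7), some $S=\mathcal O(n+\log B)$ makes this at most $\mathcal G/2$.

*Step 4: the reduction.* An estimate of the new $\mathcal G$ within a factor $2^{n^{1-\delta}}$ determines $p_0^\tau$ within a factor $2^{n^{1-\delta}+3}$. We may assume $\delta<1$. Since $n=\mathcal O(\tau n_0)$, taking a $\tau$-th root determines $p_0$ within a factor $\exp(\mathcal O(n_0\tau^{-\delta}))$.

A polynomial choice $\tau=\mathcal O((n_0/\epsilon)^{1/\delta})$ makes this factor at most $e^{\epsilon/2}$. By Lemma 4 and $I(\Gamma)\geq1$, dividing by $\Lambda$ gives $I(\Gamma)$ within $e^{\pm\epsilon}$. This is an FPRAS for #BIS.

*Step 5: exact evaluation.* For $\hat O_{\rm Global}$, take $\tau=1$, $K=n_0$ and $\epsilon=1$. Now $\omega_1=2(d-1)/d^4$ and $\omega_2=(d-1)^2/d^4$, so Eq. (A6) becomes

$$
\mathcal G=\frac{1+p_0}{d(d+1)^3}.
$$

Polynomially many sweeps make the error (A8) smaller than $\Lambda/(8d(d+1)^3)$. The exact gradient of the two-qubit circuit then gives $p_0/\Lambda$ within $1/8$, and rounding recovers $I(\Gamma)$. Computing $I(\Gamma)$ exactly is #P-complete [19]. $\square$

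### A.8 Proof of Corollary 3

We first show that deleting one two-qubit block $W$ changes $\mathcal M$ by a factor of at most $16$. Deleting it is equivalent to replacing it by two single-qubit Haar gates, because earlier blocks absorb these.

Fix all other gates. Then $C=|\mathrm{Tr}(WA)|^2$ for some $4\times4$ matrix $A$. Both distributions of $W$ are 1-designs, so both give $\mathbb E_WC=\mu:=\|A\|_2^2/4$. The Cauchy–Schwarz inequality gives $C\leq16\mu$. Hence $\mu^2\leq\mathbb E_WC^2\leq16\mu^2$ in both cases, and averaging over the other gates proves the claim.

Let $z_\ell=\ell^{-D}\log_2\mathcal M$ for the box of side $\ell$. A box of side $j\ell$ splits into $j^D$ independent copies of the box of side $\ell$ after deleting at most $j^DL\ell^{D-1}$ blocks. Therefore

$$
|z_{j\ell}-z_\ell|\leq4L/\ell .
$$

Comparing two sides $\ell,\ell'$ through $\ell\ell'$ shows that $z_\ell$ is a Cauchy sequence. Its limit $z$ satisfies $|z-z_\ell|\leq4L/\ell$.

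Lemma 1 gives $m\mathcal M/6\leq\mathcal G\leq2m\mathcal M/3$, so $\alpha=z/2$. It now suffices to estimate $\mathcal M$ by Theorem 1 on a single box of even side $\ell=\Theta(L/\epsilon)$. $\square$
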